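\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\rtt}{\rank_{\mathrm{TT}}}
\newcommand{\rcp}{\rank_{\mathrm{CP}}}
\newcommand{\rsym}{\rank_{\mathrm{Sym}}}
\newcommand{\tr}{\mathrm{T}}

\begin{document}

\title{A short proof of the rank bounds for join tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaarnioja constructed a polyadic and a tensor-train decomposition of a join tensor and, assuming that no coefficient of the former vanishes, bounded the tensor-train, canonical and symmetric ranks from both sides. We give a simpler proof of these bounds for every order $d\geq2$. The upper bound on the tensor-train rank is a count of distinct rows. The lower bound holds because one submatrix of an unfolding is an invertible matrix plus a known number of rank-one matrices. The argument needs the nonvanishing assumption only at joins of $\lfloor d/2\rfloor$ elements. Short proofs of both decompositions, along known lines, are included, and an example shows that the lower bound on the tensor-train rank is attained in every even order.
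\end{abstract}

\noindent\textbf{AMS classification:} 15A69; 06A12; 15B36

\section{Introduction}

Smith~\cite{Smith} evaluated the determinant of the matrix $(\gcd(i,j))_{i,j=1}^n$ in 1876. His formula is explained by a factorization $ZDZ^\tr$, where $Z$ is a triangular incidence matrix and $D$ is diagonal. Wilf~\cite{Wilf} and Lindstr\"om~\cite{Lind} extended this explanation to semilattices. Mattila and Haukkanen~\cite{MH} gave a version for join matrices on sets that need not be join closed, in which case the outer factors become rectangular.

The corresponding arrays of higher order are the meet and join tensors. Their hyperdeterminants appear in the work of Haukkanen~\cite{Hau} and Luque~\cite{Luque}. Ilmonen~\cite{Ilm} wrote a meet tensor on a meet closed set as a sum of rank-one terms, and Hakula, Ilmonen and Kaarnioja~\cite{HIK} determined the tensor-train rank of LCM tensors on $\{1,\ldots,n\}$.

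Kaarnioja~\cite{K} treated the join tensor $[S_d]_f$, with entries $f(x_{i_1}\vee\cdots\vee x_{i_d})$, on an arbitrary finite subset $S=\{x_1,\ldots,x_n\}$ of a locally finite join semilattice. Write $S^{\vee k}$ for the set of joins of $k$ elements of $S$, repetitions allowed. He constructed a polyadic decomposition with coefficients $c_y$, $y\in S^{\vee d}$, and a tensor-train decomposition. These lead up to his rank theorem~\cite[Theorem~4.1]{K}: if every $c_y$ is nonzero, then
\begin{equation}\label{main}
2\#S^{\vee\lfloor d/2\rfloor}-\#S^{\vee d}\leq\rtt[S_d]_f\leq\#S^{\vee\lfloor d/2\rfloor}.
\end{equation}
Under the same assumption, it follows that both decompositions are optimal in rank when $n\leq\lfloor d/2\rfloor$. We regard~\eqref{main} as the main theorem of~\cite{K}, and the proof given there is the only one we know. It takes the upper bound from the tensor-train construction. For the lower bound it invokes the rectangular factorization of~\cite{MH}, finds the ranks of the factors, and applies Sylvester's rank inequality twice.

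Our purpose is to prove~\eqref{main} directly from the definitions. The idea is to read its left side as
\[
\#S^{\vee\lfloor d/2\rfloor}-\#\bigl(S^{\vee d}\setminus S^{\vee\lfloor d/2\rfloor}\bigr).
\]
The elements of $S^{\vee\lfloor d/2\rfloor}$ together contribute an invertible matrix, and each remaining element contributes a matrix of rank one, which can lower the rank by at most one. The upper bound only requires counting distinct rows. Thus the tensor-train construction and Sylvester's inequality both drop out. The same lines show that the assumption $c_y\neq0$ is needed only for $y\in S^{\vee\lfloor d/2\rfloor}$, and they give a bound for arbitrary $f$.

The ingredients are old. Our expansion into rank-one matrices is the factorization of~\cite[Theorem~3.1]{MH} read term by term, and the submatrix that we expand is the one chosen in~\cite{K}. Singling out a square triangular block of an incidence matrix is a familiar device in lower bounds for determinants of GCD and meet matrices~\cite{Li,KH}. What we add is the use of this device to prove~\eqref{main}. We also prove the two decomposition formulae, so that all theorems and corollaries of~\cite[Sections~3 and~4]{K} are established here. For these two formulae we claim no gain over the shortest known proofs, which are Kaarnioja's own in the polyadic case and that of Ryzhakov and Oseledets~\cite{RO} in the tensor-train case.

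Section~\ref{prelims} fixes the notation and Section~\ref{decomp} contains the decompositions. The proof of~\eqref{main} opens Section~\ref{ranks} and can be read immediately after Section~\ref{prelims}. Section~\ref{appl} applies the bounds to LCM tensors, and Section~\ref{concl} concludes.

\section{Notations and preliminaries}\label{prelims}

\subsection{Semilattices}

Let $(P,\preceq,\vee)$ be a join semilattice, that is, a poset in which any two elements $a,b$ have a least upper bound $a\vee b$. Local finiteness will not be needed. Put $\zeta(a,y)=1$ if $a\preceq y$ and $\zeta(a,y)=0$ otherwise. The definition of the join says precisely that
\begin{equation}\label{mult}
\zeta(a\vee b,y)=\zeta(a,y)\,\zeta(b,y),\qquad a,b,y\in P.
\end{equation}

For a finite set $X\subseteq P$, let $Z_X=(\zeta(a,y))_{a,y\in X}$. If $X$ is listed compatibly with $\preceq$, then $Z_X$ is triangular with unit diagonal, so it is invertible. The entries of $Z_X^{-1}$ are, by definition, the values $\mu_X(a,y)$ of the M\"obius function of $X$.

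\subsection{Tensor decompositions}

Let $A=(A_{i_1,\ldots,i_d})$ be a complex tensor with indices in $\{1,\ldots,n\}$. Throughout, $d\geq2$.

\begin{definition}[Polyadic decomposition]
An $r$-term polyadic decomposition of $A$ is an identity
\[
A_{i_1,\ldots,i_d}=\sum_{j=1}^r\lambda_j\,v^{(1)}_{i_1,j}\cdots v^{(d)}_{i_d,j}.
\]
The least possible $r\geq0$ is the canonical rank $\rcp A$. For symmetric $A$, the least $r$ possible with $v^{(1)}=\cdots=v^{(d)}$ is the symmetric rank $\rsym A$.
\end{definition}

\begin{definition}[Tensor-train decomposition~\cite{Osel}]
A TT-decomposition of $A$ is an identity $A_{i_1,\ldots,i_d}=G_1(i_1)\cdots G_d(i_d)$, where $G_k(i)$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_d=1$. The $G_k$ are its cores and the $r_k$ its compression ranks.
\end{definition}

The unfolding $A_k$ is the matrix with the entry $A_{i_1,\ldots,i_d}$ in row $(i_1,\ldots,i_k)$ and column $(i_{k+1},\ldots,i_d)$. As in~\cite{K}, the TT-rank is defined by
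\[
\rtt A=\max_{1\leq k\leq d-1}\rank A_k.
\]

\subsection{Join tensors}

Fix a nonempty set $S=\{x_1,\ldots,x_n\}\subseteq P$ and a function $f\colon P\to\mathbb{C}$. The join tensor $[S_d]_f$ has the entries $f(x_{i_1}\vee\cdots\vee x_{i_d})$. For $k\geq1$, let $S^{\vee k}$ be the set of all joins $x_{i_1}\vee\cdots\vee x_{i_k}$. Repeating an element does not change a join, so $S^{\vee k}\subseteq S^{\vee(k+1)}$, with equality for $k\geq n$. We abbreviate
\[
q=\lfloor d/2\rfloor,\qquad Q=S^{\vee q},\qquad R=S^{\vee d}.
\]
The coefficients used in~\cite{K} are $c_y=\sum_{z\in R}\mu_R(y,z)f(z)$ for $y\in R$. In matrix form this reads $c=Z_R^{-1}f|_R$, or equivalently
\begin{equation}\label{expand}
f(a)=\sum_{y\in R}c_y\,\zeta(a,y),\qquad a\in R.
\end{equation}
This notation stays in force for the rest of the paper.

\section{Decompositions of join tensors}\label{decomp}

\subsection{The polyadic decomposition}

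\begin{theorem}[{\cite[Theorem~3.1]{K}}]\label{cp}
For every $f$, the join tensor has the $\#S^{\vee d}$-term symmetric polyadic decomposition
\[
([S_d]_f)_{i_1,\ldots,i_d}=\sum_{y\in R}c_y\,\zeta(x_{i_1},y)\cdots\zeta(x_{i_d},y).
\]
\end{theorem}

\begin{proof}
As in~\cite{K}, put $a=x_{i_1}\vee\cdots\vee x_{i_d}$ in~\eqref{expand} and apply~\eqref{mult}.
\end{proof}

\subsection{The tensor-train decomposition}

Let $S^{\vee0}=\{\hat0\}$, where $\hat0$ is a formal symbol with $\hat0\vee a=a\vee\hat0=a$. Let $\delta$ be the Kronecker delta, and put $m=d-q-1$, so that $0\leq m\leq q$.

\begin{theorem}[{\cite[Theorem~3.2]{K}}]\label{tt}
For every $f$, the cores
\begin{align*}
G_k(i)&=\bigl(\delta(a\vee x_i,b)\bigr)_{a\in S^{\vee(k-1)},\,b\in S^{\vee k}},&&1\leq k\leq q,\\
G_{q+1}(i)&=\bigl(f(a\vee x_i\vee b)\bigr)_{a\in S^{\vee q},\,b\in S^{\vee m}},\\
G_{d+1-k}(i)&=G_k(i)^\tr,&&1\leq k\leq m,
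\end{align*}
form a TT-decomposition of $[S_d]_f$ with compression ranks at most $\#S^{\vee\lfloor d/2\rfloor}$.
\end{theorem}

\begin{proof}
For $z\in P$, put $H_{k,l}(z)=(f(a\vee z\vee b))_{a\in S^{\vee k},\,b\in S^{\vee l}}$. For $1\leq k\leq q$, row $a$ of $G_k(i)$ selects row $a\vee x_i$ of the matrix to its right. This gives the first identity below, and the second is its transpose:
\[
G_k(i)H_{k,l}(z)=H_{k-1,l}(z\vee x_i),\qquad H_{l,k}(z)G_k(i)^\tr=H_{l,k-1}(z\vee x_i).
\]
In the product $G_1(i_1)\cdots G_d(i_d)$, the factor $G_{q+1}(i_{q+1})=H_{q,m}(x_{i_{q+1}})$ therefore absorbs its neighbours one at a time, leaving $H_{0,0}(x_{i_1}\vee\cdots\vee x_{i_d})=f(x_{i_1}\vee\cdots\vee x_{i_d})$. Each compression rank equals $\#S^{\vee k}$ for some $k\leq q$.
\end{proof}

\begin{remark}
Unlike the proof in~\cite{K}, this does not distinguish even from odd $d$. The same is true of the proof of the more general~\cite[Theorem~1]{RO}, which evaluates the product from its two ends instead of from the middle. The cores $G_1,\ldots,G_q$ are transition matrices of an automaton that records the join of the elements read so far; see Crosswhite and Bacon~\cite{CB} for this view of matrix products.
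\end{remark}

\section{Ranks of join tensors}\label{ranks}

We count the nonzero coefficients inside and outside $Q$ separately:
\[
p=\#\{y\in Q\mid c_y\neq0\},\qquad s=\#\{y\in R\setminus Q\mid c_y\neq0\}.
\]

\subsection{The TT-rank}

\begin{theorem}\label{rankthm}
For every finite nonempty subset $S$ of a join semilattice, every $f$ and every $d\geq2$,
\[
p-s\leq\rtt[S_d]_f\leq\#Q.
\]
In particular, \eqref{main} holds whenever $c_y\neq0$ for all $y\in S^{\vee\lfloor d/2\rfloor}$.
\end{theorem}

\begin{proof}
Let $A=[S_d]_f$. Up to the order and repetition of rows and columns, $A_k$ is the matrix $(f(a\vee b))$ with $a\in S^{\vee k}$ and $b\in S^{\vee(d-k)}$. One of these two index sets is contained in $Q$, which gives the upper bound.

For $k=q$, both index sets contain $Q$, so $A_q$ contains the submatrix $B=(f(a\vee b))_{a,b\in Q}$. Here $a\vee b\in R$, so~\eqref{expand} and~\eqref{mult} give $B=\sum_{y\in R}c_yu_yu_y^\tr$ with $u_y=(\zeta(a,y))_{a\in Q}$. The vectors $u_y$ with $y\in Q$ are the columns of the invertible matrix $Z_Q$, and hence
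\begin{equation}\label{split}
Z_Q\diag(c_y)_{y\in Q}\,Z_Q^\tr=B-\sum_{y\in R\setminus Q}c_yu_yu_y^\tr.
\end{equation}
The left side has rank $p$, and the right side has rank at most $\rank B+s$. This gives the lower bound.

If $c_y\neq0$ on $Q$, then $p=\#Q$, while always $s\leq\#R-\#Q$. Thus~\eqref{main} follows.
\end{proof}

Theorem~\ref{rankthm} contains~\cite[Theorem~4.1]{K}, where $c_y\neq0$ is assumed on all of $R$. Even under that assumption, the rank can drop to the lower bound while $Q\neq R$.

\begin{example}\label{sharp}
Let $d=2q$ and $n=q+1$. Let $P$ consist of the nonempty subsets of $\{1,\ldots,n\}$, ordered by inclusion, and let $S$ consist of the singletons. Then $R=P$, and the only element of $R\setminus Q$ is the full set $t$. The vector $w=Z_Q^{-1}u_t$ is real and nonzero. Define $f$ by~\eqref{expand} with $c_y=1$ on $Q$ and $c_t=-1/(w^\tr w)$. By~\eqref{split},
\[
B=Z_Q\Bigl(I-\frac{ww^\tr}{w^\tr w}\Bigr)Z_Q^\tr,
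\]
so $\rank A_q=\rank B=\#Q-1$. Any other unfolding has rank at most $\#S^{\vee(q-1)}<\#Q$. Hence $\rtt[S_d]_f=\#Q-1=2\#Q-\#R$, although no coefficient vanishes.
\end{example}

\subsection{The CP-rank and the symmetric rank}

\begin{corollary}\label{all}
For every $f$,
\[
p-s\leq\rtt[S_d]_f\leq\rcp[S_d]_f\leq\rsym[S_d]_f\leq p+s.
\]
In particular, all three ranks equal $p$ if $Q=R$, which is the case when $n\leq\lfloor d/2\rfloor$.
\end{corollary}

\begin{proof}
The outer inequalities come from Theorems~\ref{rankthm} and~\ref{cp}. The second holds because each term of a polyadic decomposition unfolds to a matrix of rank at most one, and the third holds by definition. If $Q=R$, then $s=0$.
\end{proof}

When no coefficient vanishes, we have $p=\#Q$, $p-s=2\#Q-\#R$ and $p+s=\#R$. Corollary~\ref{all} then gives~\cite[Corollaries~4.2 and~4.3]{K}.

\section{Application to LCM tensors}\label{appl}

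Let $P$ be the positive integers ordered by divisibility, let $S=\{1,\ldots,n\}$ with $n\geq2$, and put $L=\lcm(1,\ldots,n)$. We write $\pi(n)$ for the number of primes up to $n$ and $\mu$ for the number-theoretic M\"obius function.

\begin{proposition}
If $d\geq2\pi(n)$, then for every $f$ the TT-rank, the canonical rank and the symmetric rank of $[S_d]_f$ all equal the number of divisors $y$ of $L$ for which $\sum_{e\mid L/y}\mu(e)f(ey)\neq0$.
\end{proposition}

\begin{proof}
Every element of $R$ divides $L$. Conversely, a divisor of $L$ is the least common multiple of at most $\pi(n)\leq q$ prime powers in $S$, and $1\in S$, so it lies in $Q$. Thus $Q=R$ is the lattice of divisors of $L$. There $\mu_R(y,ey)=\mu(e)$, so the sum in the statement is $c_y$, and Corollary~\ref{all} applies.
\end{proof}

\begin{example}
Let $d\geq2\pi(n)$. For $f(x)=x$ we get $c_y=y\prod_\ell(1-\ell)\neq0$, where $\ell$ runs over the primes dividing $L/y$. All three ranks therefore equal the number of divisors of $L$. This case is also within reach of~\cite{K}, and the TT-rank was found in~\cite{HIK}.

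For $f(x)=\log x$ we get $c_L=\log L$ and $c_y=-\Lambda(L/y)$ for $y\neq L$, where $\Lambda$ is the von Mangoldt function. All three ranks equal one plus the number of prime powers in $\{2,\ldots,n\}$. Here $c_1=0$ for $n\geq3$, so the hypothesis of~\cite[Theorem~4.1]{K} fails.
\end{example}

\section{Conclusions}\label{concl}

The bounds~\eqref{main} follow from the definition of the join, the invertibility of a triangular matrix and the subadditivity of matrix rank. Identity~\eqref{split} also locates the gap in the estimates: the three ranks can differ from $p$ only through nonzero coefficients outside $S^{\vee\lfloor d/2\rfloor}$, each of which accounts for at most one unit. When such coefficients are present, Example~\ref{sharp} shows that a loss of rank can occur, and our argument does not in general determine the exact ranks.

\end{document}
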